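# Lower Bounds for Checking Unfolding Expressions & Pure Functions at Run Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolding expressions and pure function calls, as formalized for Gradual Viper by Torek et al., are framed only when a predicate instance or a precondition holds. An imprecise formula can therefore demand many instances whose footprints overlap. In this paper, we study how far the cost of the resulting run-time checks can be reduced, for fixed definitions with one reference parameter each and heaps of $n$ objects.

Without the two constructs, a check takes linear time. With them, the worst case over list-like definitions of *width* $k$, a syntactic measure of nesting, is equivalent up to polylogarithmic factors to detecting a directed $k$-cycle among $n$ edges.

We also prove unconditional bounds in a restricted model of checkers that unroll predicates and retain any number of facts, each about boundedly many footprints. The optimal exponent in this model is $2-1/\lceil k/2\rceil$ for width $k\ge3$, and it is $2$ for a list of binary trees that may share nodes. Our hard heaps satisfy their specifications, and on them retention saves only a constant factor over checking every instance from scratch.

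## 1 Introduction

Gradual verification [17] lets a developer leave part of a specification unknown, written `?`, and pays for the omission with run-time checks. Torek et al. [15] recently extended the formal semantics of Gradual Viper [18] with *unfolding expressions* and *pure functions*. In their dynamic semantics, framing `unfolding p(e) in e0` requires the instance $p(e)$ to hold, and framing a call requires its precondition to hold. To reduce overhead, their verifier follows Gupta [9] in retaining assumed predicate instances in an optimistic heap.

An instance required for framing need not be separate from the surrounding formula. Figure 1 uses this to describe a persistent data structure. The predicate `all[tree]` says that every element of a list is a tree, while different elements may share nodes.

```
predicate tree(x) = if x == null then true else
    acc(x.l) * acc(x.r) * tree(x.l) * tree(x.r)

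predicate all[P](x) = ? * if x == null then true else
    (unfolding P(x.l) in true) * all[P](x.r)
```
*Figure 1. A list of versions. Each choice of P gives a separate predicate all[P].*

Following the rules literally can be very slow. If the body of the `sortedList` predicate in [15] is prefixed with `?`, each node asserts its tail twice, once as a conjunct and once for framing. The derivation then has exponential size. Remembering which instances hold removes this blow-up. However, knowing that two instances hold does not tell us whether they are separate, and it is unclear how much of that work can be reused.

To answer this question, this paper makes the following contributions, all for definitions with one reference parameter:

- An equivalence between checking list-like definitions of width $k$ and detecting directed $k$-cycles. It applies to all algorithms. Without the two constructs, checks take linear time.
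- An unconditional lower bound for a model of retaining checkers, tight up to a logarithmic factor at every width $k\ge3$. For Figure 1, the worst-case cost in this model lies between $\Omega(n^2/\log^4 n)$ and $O(n^2)$.
- An $\Omega(n^{2-\varepsilon})$ lower bound for monotone circuits that detect violations of Figure 1.

Several standard hardness hypotheses were refuted in 2026 [1, 8], and none of our results assumes one.

## 2 Run-time Checks in Gradual Viper

### 2.1 Assertion & Framing

We recall the dynamic semantics of [15]. A *cell* is a pair of an object and a field. Formulas are asserted under a set $\alpha$ of owned cells, using finite derivations.

- A Boolean expression holds if it evaluates to true. Evaluation ignores permissions and the predicate in an unfolding expression.
- `acc(e.f)` holds if its cell is in $\alpha$.
- $\phi_1*\phi_2$ holds if its two parts hold under disjoint subsets of $\alpha$.
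- A conditional holds if its selected branch does, and an instance holds if its body does.
- $\texttt{?}*\phi$ holds if $\phi$ holds and is *equirecursively framed*. This means that its expressions are framed, as are those in the bodies of its predicate conjuncts, recursively.
- An expression is *framed* if the cells it reads directly are in $\alpha$, the instances it unfolds hold under $\alpha$, and the preconditions of its calls hold under $\alpha$.

A *signature* is a fixed finite set of predicate and function definitions, each with one reference parameter. Every predicate body and precondition must be imprecise or *self-framed*, meaning that its expressions are framed whenever it holds.

We make three conventions explicit. First, $\texttt{?}*\phi$ is framed when $\phi$ is. Second, a precondition is evaluated with its parameter bound to the argument. Third, we exclude signatures in which an instance that holds can depend on itself, such as `p(x) = unfolding p(x) in true`. The recursive definition of exact footprints in [15] does not terminate on these.

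We treat the precondition of a function $g$ as a predicate $\mathit{pre}_g$, so that a call $g(e)$ mentions $\mathit{pre}_g(e)$. All our lower bounds also hold if the unfolding expression in Figure 1 is replaced by a call to a function with precondition `P(x)` and body `true`.

A *check* takes a heap of $n$ objects, a set $\alpha$ and an instance $I$, and decides whether $I$ holds under $\alpha$. We measure time on a word RAM, with scalars fitting in a word.

### 2.2 Representation

We represent a check by its *instance graph*, whose vertices are the instances and cells reachable from $I$. To find the edges out of an instance, we evaluate its body, following conditionals and short-circuit operators.

- Its *spatial conjuncts* are the cells and instances named by its `acc` and predicate conjuncts, listed with repetition.
- Its *children* are its spatial conjuncts, the cells its expressions read, and the instances mentioned by its unfolding expressions and calls.
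- It is *locally true* if all expressions reached have values and its Boolean conjuncts are true.

The footprint $\mathrm{fp}(u)$ is the set of cells reachable from $u$, including $u$ itself if it is a cell. A *query* is a pair of spatial conjuncts of the same instance.

For example, consider `all[tree]` on two versions $r_1=(a,b)$ and $r_2=(a,c)$. The instance `tree(r1)` contributes the query (`tree(a)`, `tree(b)`), along with queries about its own cells. An instance of `all[tree]` has at most one spatial conjunct and contributes no query. Thus `tree(a)` can have two parents without causing a failure.

**Lemma 1 (Correspondence).** *An instance $I$ holds under $\alpha$ if and only if*

1. *its graph is acyclic and all instances in it are locally true,*
2. *$\mathrm{fp}(I)\subseteq\alpha$, and*
3. *$\mathrm{fp}(u)\cap\mathrm{fp}(v)=\emptyset$ for every query $(u,v)$.*

*The graph has size $O(n)$, and conditions 1 and 2 can be tested in $O(n)$ time.*

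### 2.3 Depth & Width

Draw an edge from predicate $p$ to predicate $p'$ when the body of $p$ mentions $p'$. A strongly connected component of this graph is *recursive* if it contains a cycle.

- A signature is *list-like* if, on each branch of each body, all mentions of the body's own component are copies of one term $p'(e)$.
- The *depth* of a predicate, and of its instances, is the largest number of recursive components on a path starting from it. Cells and `acc` conjuncts have depth 0.
- The *width* of a signature is the largest value of $\mathrm{depth}(u)+\mathrm{depth}(v)+1$ over pairs of spatial conjuncts on a common branch of a body.

Thus `sortedList` is list-like and has width 2. Two separate lists give width 3, and two separate lists of lists give width 5. The predicate `tree` is not list-like.

## 3 Unrestricted Checkers

We begin with the cost of a check before the two constructs are added. Full proofs of all results are in the appendices.

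**Theorem 1 (Baseline).** *For a signature without unfolding expressions or function calls, a check takes $O(n)$ time. For every signature, it takes $O(n^2)$ time.*

In the $k$-Cycle problem, the input is a directed graph with $m$ edges and layers $0,\dots,k-1$. Every edge goes from one layer to the next, modulo $k$, and the question is whether there is a cycle of length $k$. By color-coding [3], this is equivalent up to logarithmic factors to finding a $k$-cycle in an arbitrary directed graph.

**Theorem 2 (Equivalence, part 1).** *Let $k\ge2$. For every list-like signature of width at most $k$, a check reduces in $O(n\log^2n)$ time to at most $k$ instances of $k$-Cycle, each with $O(n\log^2 n)$ edges.*

**Theorem 3 (Equivalence, part 2).** *For every $k\ge2$ there is a list-like signature of width $k$ such that $k$-Cycle reduces in $O(m)$ time to one check on $O(m)$ objects.*

Consequently, for every $\gamma\ge1$, all list-like signatures of width at most $k$ can be checked in $\tilde O(n^\gamma)$ time if and only if $k$-Cycle can be solved in $\tilde O(m^\gamma)$ time. Width 2 is nearly linear, and width 3 is equivalent to triangle detection. The algorithm of Alon, Yuster and Zwick [4] solves $k$-Cycle in $O(m^{2-1/\lceil k/2\rceil})$ time, so this exponent is achievable for checks.

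## 4 Retaining Checkers

### 4.1 Representation

We now consider checkers that reuse earlier results. We give them conditions 1 and 2 of Lemma 1 for free, and they never have to forget anything.

A *fact* is a propositional formula over variables $\mathsf{in}_u$, one for each vertex of the instance graph. It is true if, for every cell $z$, it is satisfied when $\mathsf{in}_u$ is read as $z\in\mathrm{fp}(u)$. We write $\mathrm{sep}(u,v)$ for $\neg\mathsf{in}_u\vee\neg\mathsf{in}_v$. Two kinds of facts are available from the start:

- **Unrolling.** For each instance $u$, the fact $\mathsf{in}_u\to\bigvee_v\mathsf{in}_v$, where $v$ ranges over the children of $u$.
- **Look-up.** The fact $\mathrm{sep}(z,u)$ for each cell $z\notin\mathrm{fp}(u)$, as if every footprint were already stored in a hash table.

Fix a bound $w$. The checker makes further facts available through three operations:

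- **Scan.** Check from scratch an instance with no unfolding expression or call at or below it. On success, retain $\mathrm{sep}(u,v)$ for all queries in its graph. The cost is the number of vertices in that graph.
- **Descend.** From a retained $\mathrm{sep}(u',v')$, retain $\mathrm{sep}(u,v)$, where $u$ is reachable from $u'$ and $v$ from $v'$. The cost is 1.
- **Infer.** Retain one fact with at most $w$ variables that follows propositionally from a list of available facts. The cost is the length of the list. Deciding the implication is free.

These operations are modeled on checking, unfolding and folding a predicate instance, respectively. A *certificate* is a sequence of operations that makes $\mathrm{sep}(u,v)$ available for every query. It may be chosen with full knowledge of the heap.

For example, write $a$ for the instance `tree(a)`. Scanning a version $(a,b)$ retains $\mathrm{sep}(a,b)$. For a later version $(a',b)$, where $a'$ is a subtree of $a$, one Descend gives $\mathrm{sep}(a',b)$. Now consider $(a,e)$, where $e$ is a new node whose only subtree is $b$. One Infer gives $\mathrm{sep}(a,e)$ from $\mathrm{sep}(a,b)$, two unrollings and two look-ups. Neither later version has to be traversed.

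The model has two restrictions besides $w$. The checker cannot name new sets, and it can use the inclusion of a child's footprint in its parent's only through Descend.

**Theorem 4 (Retention, upper bound).** *Let $w\ge2$. Every successful check has a certificate of cost $O(n^2)$. For a list-like signature of width at most $k$, it has one of cost $O(n^{2-1/\lceil k/2\rceil})$.*

### 4.2 Hard Heaps

We use one family of heaps for both `all[tree]` and `all[pair_d]`. The latter is defined using Figure 2. It is list-like and has width $2d+1$.

```
predicate list_0(x) = acc(x.l) * acc(x.r)

predicate list_j(x) = if x == null then true else        // 1 <= j <= d
    acc(x.l) * acc(x.r) * list_{j-1}(x.l) * list_j(x.r)

predicate pair_d(x) = acc(x.l) * acc(x.r) * list_d(x.l) * list_d(x.r)
```
*Figure 2. Two separate lists, each nested to depth d.*

The two halves of each version will be separate because of a parity, which they accumulate in opposite orders.

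Given integers $d\ge1$ and $q$, let $X$ be a set of $q$ bit strings of length $\lceil\log_2q\rceil$. Let
$$T=\{0,\dots,\lceil\log_2 q\rceil\},\qquad Y=\{1,\dots,\lfloor q/|T|\rfloor\},$$
and require $|Y|\ge2d$. For $\xi\in X$, write $\xi[\tau]$ for its $\tau$-th bit, with $\xi[0]=0$. Bits are added modulo 2.

A *word* consists of digits $x_0,\dots,x_d\in X$, $y_1,\dots,y_d\in Y$ and $t_0,\dots,t_d\in T$, with $t_0=t_d=0$. A *node* is labeled by part of a word and a bit $c$. For $0\le i,j\le d$, there is one node for each label of the following forms:
$$A_i:\ (x_{i+1..d},\ y_{1..i},\ t_{0..i},\ c),\qquad B_j:\ (x_{0..j-1},\ y_{j+1..d},\ t_{j..d},\ c).$$
The $A_d$-nodes and the $B_0$-nodes both have labels $(y,t,c)$. We identify them and call them *leaves*. The other nodes have successors as follows:

- From an $A_{i-1}$-node, choose $y_i$ and $t_i$, add $x_i[t_i]$ to $c$, and erase $x_i$. The result is an $A_i$-node.
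- From a $B_j$-node, choose $y_j$ and $t_{j-1}$, add $x_{j-1}[t_{j-1}]$ to $c$, and erase $x_{j-1}$. The result is a $B_{j-1}$-node.

The heap $H(d,q)$ stores this graph:

- A leaf is an object whose two fields are null.
- Every other node is a private list, linked through `r`. Its `l` fields point to the node's successors, in increasing order of the chosen $y$-digit.
- For each $x\in X^{d+1}$ and each bit $c$, there is a *root* object. Its `l` field points to the $A_0$-node with digits from $x$ and bit $c$. Its `r` field points to the $B_d$-node with digits from $x$ and bit $c+1$.
- A final list contains all the roots. We check `all[P]` on this list, with all cells owned.

### 4.3 Lower Bounds

Let $S$ be the total cost of scanning every root, which is the cost of reusing nothing.

**Theorem 5 (Retention, lower bound).** *Let $w\ge5$, and let `P` be `tree` or `pair_d`. The check of `all[P]` on $H(d,q)$ succeeds, and every certificate for it costs $\Omega(S/w^4)$, with an absolute implied constant. For fixed $w$, this cost is*

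1. *$\Omega(n^{2-1/(d+1)}/\log n)$ for `all[pair_d]`, with $d$ fixed and $q\to\infty$;*
2. *$\Omega(n^2/\log^4n)$ for `all[tree]`, with $q=d^2$ and $d\to\infty$.*

Taking $d=\lceil k/2\rceil-1$ matches Theorem 4 up to a logarithmic factor for every $k\ge3$.

Conceptually, each word describes a potential collision between the two halves of a version. We find the first retained fact that excludes more than half of the positions at which the parity could go wrong. This fact cannot come from Descend. If it comes from Infer, it determines the $x$-digits of the word, and one of its premises determines all the other digits. Few words can therefore share the same unit of work.

The theorem also applies when the queries are spread over many checks. A loop with invariant `?` that evaluates `unfolding tree(v.l) in true` for each list element `v` raises the same queries. A loop of method calls could already do so in the language of [18], but Theorem 1 shows that a single check there is always linear.

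A checker could leave our model by forming auxiliary unions and intersections of footprints. The next theorem shows that this does not lower the exponent if the pattern of these operations is fixed in advance.

**Theorem 6 (Monotone checkers).** *For every $\varepsilon>0$ there are arbitrarily large heaps of $n$ objects, with designated pointers, that have the following property. Let one input bit for each designated pointer say whether it is kept or replaced by null. Every circuit of binary AND and OR gates that outputs 1 exactly when `all[tree]` fails has size $\Omega(n^{2-\varepsilon})$.*

## 5 Related Work

We use the semantics of Torek et al. [15], which builds on Zimmerman et al. [18] and follows the designs of Gupta [9] and Mutlu [13]. The overhead of gradual verification has been studied empirically by DiVincenzo et al. [7]. We know of no published lower bound for checking unfolding expressions or pure function calls in this semantics.

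Nguyen et al. [14] check separation at run time by marking cells. The linear bound in Theorem 1 adapts this idea to imprecise reads. Brotherston et al. [5] show that model checking symbolic heaps with inductive predicates is EXPTIME-complete, and they identify polynomial fragments. In contrast, we fix the definitions and study the exponent that overlapping instances introduce.

Checking `all[tree]` is essentially testing whether an acyclic graph has at most one path between any two vertices. Khuller [11] asked whether this can be done in linear time. Dietzfelbinger and Jaberi [6] observed that their algorithm takes nearly quadratic time on butterfly graphs. Theorems 5 and 6 give nearly quadratic bounds for two whole classes of methods, but they do not settle Khuller's question for unrestricted algorithms.

Several of our proof techniques come from elsewhere. Labeling nodes by windows of a cyclic word is due to Lincoln et al. [12], and Theorem 6 combines their clique reduction with the bound of Alon and Boppana [2]. The movable parity defect in Theorem 5 goes back to Tseitin [16], and the counting follows Haken's bottleneck method [10]. We add the $t$-digits to prevent facts about one version from being inherited by another. The trade-off in Theorem 4 follows the degree threshold of [4].

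## 6 Future Work

One limitation of our work is that the unconditional bounds concern restricted checkers. By Theorem 2, an unrestricted $n^{1+\varepsilon}$ lower bound for a list-like signature would imply a polynomially superlinear lower bound for cycle detection. A more accessible target is a model that allows both adaptivity and auxiliary sets.

Our results are also tied to the framing rules of [15]. A semantics that checks only the part of an unfolded instance that the verifier uses might avoid these costs, although it would have to retain less.

## 7 Conclusion

In this paper, we analyze the checks that unfolding expressions and pure functions add to gradual verification. For one-parameter definitions, the exponential cost of the literal rules can always be reduced to quadratic. For list-like definitions of width $k$, the best worst-case exponent is that of directed $k$-cycle detection. For shared trees, the quadratic bound is nearly optimal in our model of retention, however many facts are kept.

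## A Correspondence

**Proof of Lemma 1.** Assertion and framing are monotone in the permission set, by simultaneous induction on derivations.

Suppose an instance $J$ holds under $\alpha'$. Its body is imprecise or self-framed, so its expressions are framed under $\alpha'$. Hence $J$ is locally true, its child cells lie in $\alpha'$, and its child instances hold under $\alpha'$. Repeating this argument, every instance reachable from $J$ holds, and $\mathrm{fp}(J)\subseteq\alpha'$.

Applied to $I$, this gives conditions 1 and 2, with acyclicity following from our third convention. The spatial conjuncts of any instance in the graph hold under pairwise disjoint sets, and these sets contain their footprints. This gives condition 3.

Conversely, assume the three conditions. We show, children first, that the body of each instance $J$ holds and is equirecursively framed under $\mathrm{fp}(J)$.

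- Its expressions are framed, because the cells they read lie in $\mathrm{fp}(J)$ and the instances they mention hold by induction.
- The bodies of its predicate conjuncts are equirecursively framed by induction.
- Its Boolean conjuncts are true, and its spatial conjuncts hold under their own footprints, which are disjoint by condition 3.

Thus the body holds, whether it is precise or imprecise. Condition 2 and monotonicity complete the argument.

There are $O(n)$ instances, each with $O(1)$ children, and $O(n)$ distinct function calls. We memoize calls, treating a call that re-enters itself as having no value. A depth-first search then builds the graph and tests conditions 1 and 2. ∎

## B Unrestricted Checkers

### B.1 Baseline

**Proof of Theorem 1.** It suffices to test condition 3. There are $O(n)$ queries, and two graph searches answer each one. This gives the quadratic bound.

Without unfolding expressions or calls, every child instance is a spatial conjunct. Delete the instances with empty footprints, and search the remaining graph depth-first from $I$. If an instance is entered twice, the two paths to it diverge at different spatial conjuncts of some instance. Both conjuncts contain its nonempty footprint, so we reject.

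Otherwise the instances form a tree. Attach a new leaf for each `acc` conjunct. Say that this leaf *touches* its cell, and that an instance touches the cells its expressions read. Condition 3 fails exactly when two incomparable tree nodes touch the same cell.

The nodes touching a cell form a chain exactly when each is a descendant of the previous one in preorder. We therefore record the last node to touch each cell. At the next touch, we test whether that node is still on the search stack. This takes $O(n)$ time in total. ∎

### B.2 Equivalence

In a list-like signature, call an edge of the instance graph *inner* if both ends belong to the same recursive component. Each instance has at most one inner child. Once acyclicity has been tested, the inner edges form a forest, and each vertex starts a unique maximal *inner path*.

**Proof of Theorem 2.** We proceed in three steps.

*Covering inner paths.* Take a centroid decomposition of the forest. Each tree is a piece, and removing the centroid of a piece splits it into pieces of at most half its size. Each vertex belongs to $O(\log n)$ pieces. The *segment* of a piece consists of its vertices on the inner path from its centroid.

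The inner path from $u$ is the union of the segments of those pieces that contain $u$ and whose centroid is on that path. Indeed, these segments lie on the path. Conversely, if $v$ is on the path, the smallest piece containing both $u$ and $v$ has its centroid between them, so its segment contains $v$.

*Flattening footprints.* Define a set $\mathrm{Port}(u)$ of $O(\log n)$ segments and cells:

- For a cell, it is $\{u\}$.
- For an instance of a recursive component, it consists of the segments just described.
- For any other instance, it is the union of the sets of its children. This recursion has constant depth.

Write $s\Rightarrow s'$ if $s$ is a segment and $s'\in\mathrm{Port}(v)$ for a non-inner child $v$ of a member of $s$. Also write $z\Rightarrow z$ for every cell $z$. Each edge of the instance graph contributes $O(\log^2n)$ pairs, so this relation can be built in $O(n\log^2n)$ time.

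We claim that, if $a\ge\mathrm{depth}(u)$, then $\mathrm{fp}(u)$ is the set of cells reached from $\mathrm{Port}(u)$ in exactly $a$ steps. We argue by induction on the instance graph. The claim is immediate for cells, and for a non-recursive instance it follows from the children.

For a recursive instance, one step reaches exactly the sets $\mathrm{Port}(v)$ of the non-inner children $v$ along its inner path. These children have depth at most $a-1$, and the union of their footprints is $\mathrm{fp}(u)$. This proves the claim.

*Building the layered graphs.* Group the queries $(u,v)$ by $a=\mathrm{depth}(u)$. Then $\mathrm{depth}(v)\le k-1-a$. For each group, let every layer be a copy of the segments and cells, except that layer $a$ contains only cells.

Use $\Rightarrow$ between consecutive layers from 0 to $a$, and its converse from $a$ to $k-1$. For each query, add all edges from $\mathrm{Port}(v)$ in layer $k-1$ to $\mathrm{Port}(u)$ in layer 0. There are $O(n\log^2n)$ edges. By the claim, a $k$-cycle exists exactly when the two footprints of some query in the group share a cell. ∎

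**Proof of Theorem 3.** Define $P_0(x)=\texttt{acc}(x.\mathit{val})$ and $P_{j+1}=\texttt{all}[P_j]$, and let
$$\texttt{apart}(x)=\texttt{?}*P_{k-1}(x.l)*\texttt{acc}(x.r.\mathit{val}).$$
The signature of `all[apart]` is list-like, and $P_j$ has depth $j$. Only `apart` has two spatial conjuncts, so the width is $k$.

Discard isolated vertices of the input graph. Represent each vertex of layer $k-1$ by an object. Represent each other vertex by a list of the representatives of its successors, using null for the empty list. For every edge $(v,u)$ from layer $k-1$ to layer 0, create an object whose `l` field represents $u$ and whose `r` field represents $v$. Check `all[apart]` on a list of these objects, with all cells owned.

Conditions 1 and 2 of Lemma 1 hold. The query for $(v,u)$ fails exactly when $u$ reaches $v$ in $k-1$ steps. Thus the check fails exactly when there is a $k$-cycle. ∎

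## C Retaining Checkers

### C.1 Upper Bound

**Proof of Theorem 4.** For a query $(u,v)$, one Infer can cite the unrollings of all instances reachable from $u$, together with $\mathrm{sep}(z,v)$ for all $z\in\mathrm{fp}(u)$. This costs $O(n)$ per query and proves the first claim.

For the second, put $r=\lceil k/2\rceil-1$ and $\Delta=\lceil n^{1/(r+1)}\rceil$. Every query has a side of depth at most $r$. Classify recursive instances by the length of their inner path modulo $\Delta$, and call the members of the smallest class *hubs*. There are $O(n/\Delta)$ hubs, and any $\Delta$ consecutive vertices of an inner path include one.

For each hub $h$, derive every true fact $\mathrm{sep}(h,v)$, children first. For a cell $v$, this is a look-up. For an instance $v$, it follows from the unrolling of $v$ and the facts for its children. The total cost is $O(n^2/\Delta)$.

Now take a query $(u,v)$ with $\mathrm{depth}(u)\le r$. Unroll $u$, stopping at hubs and cells. By induction on depth, this visits $O(\Delta^r)$ vertices. For every stopping vertex $s$, the fact $\mathrm{sep}(s,v)$ is true and therefore available. One Infer of cost $O(\Delta^r)$ gives $\mathrm{sep}(u,v)$.

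The total cost is $O(n^2/\Delta+n\Delta^r)=O(n^{2-1/(r+1)})$. ∎

### C.2 Hard Heaps

Let $\Lambda=|Y|^d|T|^{d-1}$ be the number of pairs $(y,t)$, and put $g(x,t)=\sum_{s=0}^d x_s[t_s]$.

**Lemma 2 (Validity and size).** *Every root of $H(d,q)$ satisfies `tree` and `pair_d`, and it reaches every leaf. Moreover,*
$$q^{d+1}\le n=O(dq^{d+1}),\qquad S=\Theta(q^{d+1}\Lambda),\qquad \Lambda\ge\frac{q^d}{2|T|}.$$

*Proof.* A node's label records all choices made on the way to it. Hence each half of a root reaches any object at most once. The two halves can share only leaves.

Since $t_0=t_d=0$, the left half of root $(x,c)$ reaches exactly the leaves $(y,t,c+g(x,t))$. The right half reaches exactly the leaves $(y,t,c+1+g(x,t))$. These sets partition the leaves. Both halves are lists nested to depth $d$, so both predicates hold.

Each of the $2d+1$ levels has at most $2q^d$ nodes, each node uses at most $q$ objects, and there are $2q^{d+1}$ roots. This bounds $n$. Every non-leaf node has at least two successors, so each root reaches $\Theta(\Lambda)$ objects. This gives $S$. Finally, $|Y||T|\ge q-|T|\ge q(1-\frac1{2d})$, and $(1-\frac1{2d})^d\ge\frac12$. ∎

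### C.3 Runs

Fix a word $\omega=(x,y,t)$. For $e\in\{0,1\}$, take the $A_0$-node and the $B_d$-node with the digits of $\omega$ and bit $e$. Follow the choices of $\omega$ from both. The two paths end at the same leaf $(y,t,e+g(x,t))$, and we call their union *strand $e$*.

Give its $A_i$-node *position* $i$ and its $B_j$-node position $d+j$. At every position, the two strands have the same digits and opposite bits.

Define a set $Z^e_s$ of vertices of the instance graph for the node of strand $e$ at position $s$:

- For a leaf, it contains the leaf's instance and its cell `l`.
- For any other node, it contains the instances of the node's list objects, up to and including the object that points to the successor chosen by $\omega$.

These sets are pairwise disjoint. For $-1\le p\le 2d$, let $\beta_p$ be the truth assignment whose true variables are those of the vertices in
$$\bigcup_{s\le p}Z^0_s\ \cup\ \bigcup_{s>p}Z^1_s .$$
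A *run* of a fact is a maximal interval $[a,b)$ of integers $p$ for which $\beta_p$ falsifies the fact. A fact is *long for $\omega$* if it has a run with $b-a>d$.

**Lemma 3 (Runs).**

1. *If a true fact $\mathrm{sep}(u,v)$ has a run, then, up to order, $u\in Z^0_a$ and $v\in Z^1_b$ for some $a<b$, and its only run is $[a,b)$.*
2. *No unrolling or look-up is long.*
3. *Every run $[a,b)$ of an available fact has $0\le a<b\le2d$. The fact mentions a vertex of $Z^0_a\cup Z^1_a$ and a vertex of $Z^0_b\cup Z^1_b$.*

*Proof.* (1) All vertices belonging to one strand contain that strand's leaf cell in their footprints. So $u$ and $v$ belong to different strands. Vertices of $Z^0_a$ are true exactly when $p\ge a$, and those of $Z^1_b$ exactly when $p<b$.

(2) An instance in $Z^e_s$ has a child in the same set, unless it is the set's last list object. In that case, it has a child on the same strand at the adjacent position toward the leaf. Its unrolling can then be false only for the single $p\in[0,2d)$ that puts the change of strand between these two positions. Instances outside the sets $Z^e_s$ are always false, so their unrollings are always satisfied.

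A look-up with a run must mention a leaf cell, which is at position $d$. By (1), its run is $[a,d)$ or $[d,b)$, of length at most $d$.

(3) By the preceding arguments, $\beta_{-1}$ and $\beta_{2d}$ satisfy all unrollings and all true separation facts. Every operation retains only true facts, and Scan and Descend retain only separation facts. Infer preserves satisfaction under any assignment. Hence these two assignments satisfy every available fact, which gives the bounds on $a$ and $b$.

Finally, $\beta_{s-1}$ and $\beta_s$ differ only on $Z^0_s\cup Z^1_s$, and the fact changes value at $s=a$ and at $s=b$. ∎

Let $y^*$ be the largest element of $Y$. Call a word *ordinary* if none of its $y$-digits is $y^*$.

**Lemma 4 (Descend).** *Let $\omega$ be ordinary. If Descend derives a fact that is long for $\omega$, then its premise is also long for $\omega$.*

*Proof.* By Lemma 3, the conclusion is $\mathrm{sep}(u,v)$ with $u\in Z^0_a$, $v\in Z^1_{d+j}$ and $0\le a<j\le d$. The premise is a true fact $\mathrm{sep}(u',v')$, where $u'$ reaches $u$ and $v'$ reaches $v$.

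Both $u$ and $v$ reach a leaf, and every root reaches all leaves. Hence neither $u'$ nor $v'$ is a root instance or lies above one. So $u'$ is the instance of a list object in an $A_{a'}$-node with $a'\le a$. Likewise, $v'$ belongs to a $B_{j'}$-node with $j'\ge j$.

Digits never change along a path, so the $y$- and $t$-digits of these two nodes agree with $\omega$. Write $x'_s$ and $x''_s$ for their respective $x$-digits. For the same reason,
$$x'_s=x_s\ \text{ for } s>a,\qquad x''_s=x_s\ \text{ for } s<j. \tag{$*$}$$

The objects of $u'$ and $v'$ lie at or before the list entries chosen by $\omega$. Since $\omega$ is ordinary, each reaches every entry of its list whose $y$-digit is $y^*$.

Now modify $(y,t)$ by setting $y_s=y^*$ for $a'<s\le j'$ and choosing $t_s\in T$ arbitrarily for $a'<s<j'$. Both $u'$ and $v'$ reach a leaf with these digits. The sum of the bits of the two leaves is
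$$C+\sum_{a'<s<j'}\bigl(x'_s[t_s]+x''_s[t_s]\bigr),$$
where $C$ does not depend on the choice.

Suppose $x'_s\ne x''_s$ for some $s$ in this range. The corresponding term is 0 when $t_s=0$, and it is 1 when $t_s$ is a position where the strings differ. Some choice therefore makes the two leaves equal, contradicting $\mathrm{sep}(u',v')$.

Thus $x'_s=x''_s$ for all $a'<s<j'$. Together with $(*)$ and $a<j$, this shows that all digits of both nodes agree with $\omega$. The paths to $u$ and $v$ then add the same bits as the strands do. Hence $u'\in Z^0_{a'}$ and $v'\in Z^1_{d+j'}$. The premise has the run $[a',d+j')$, so it is long. ∎

### C.4 Lower Bound

**Proof of Theorem 5.** The check succeeds by Lemmas 1 and 2. Fix a certificate. The number of ordinary words is
$$q^{d+1}\Lambda\,(1-1/|Y|)^d\ \ge\ q^{d+1}\Lambda/2.$$

For an ordinary word $\omega=(x,y,t)$, the query between the two halves of root $(x,0)$ has the run $[0,2d)$, so it is long. No initial fact is long. Let $F$ be a long fact retained by the earliest operation that retains one. We proceed by cases on this operation.

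**Case 1 (Descend).** This is impossible by Lemma 4.

**Case 2 (Scan).** The fact $F$ is a query between a non-leaf $A$-object and a non-leaf $B$-object. It is therefore the query between the two halves of a root, and this root determines $x$. A scan contains at most one root, and a scan that contains one costs at least $\Lambda$. At most $\Lambda$ words have a given $x$. Charging $\omega$ to the scan thus charges at most one word per unit of cost.

**Case 3 (Infer).** The fact $F$ has a run $[a,d+j)$ with $0\le a<j\le d$. By Lemma 3, it mentions vertices of an $A_a$-node and a $B_j$-node that carry digits of $\omega$. Their labels contain $x_{a+1..d}$ and $x_{0..j-1}$, so they determine $x$.

This run contains $d-1$. Since $F$ follows from its premises, some cited premise $F'$ is falsified by $\beta_{d-1}$. Write the run of $F'$ that contains $d-1$ as $[a',d+j')$, where $a'\le d-1$ and $j'\ge0$. The premise is not long, so $j'\le a'$.

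By Lemma 3, $F'$ mentions vertices of an $A_{a'}$-node and a $B_{j'}$-node that carry digits of $\omega$. Their labels contain $y_{1..a'}$, $t_{0..a'}$, $y_{j'+1..d}$ and $t_{j'..d}$, so they determine $y$ and $t$.

Charge $\omega$ to this citation of $F'$. The word is determined by two variables of $F$ and two variables of $F'$. Each fact has at most $w$ variables, since unrollings here have at most five. So each citation is charged at most $w^4$ words.

Together, the cases show that the certificate costs at least $q^{d+1}\Lambda/(2w^4)=\Omega(S/w^4)$.

By Lemma 2, $S=\Omega(q^{2d+1}/\log q)$. For fixed $d$ we have $n=\Theta(q^{d+1})$, which gives claim 1. For $q=d^2$, the requirement $|Y|\ge2d$ holds for all large $d$, and
$$S=\Omega\!\left(\frac{n^2}{d^2q\log q}\right)=\Omega\!\left(\frac{n^2}{d^4\log d}\right).$$
Since $\log n\ge 2d\log d$, this gives claim 2. ∎

## D Monotone Checkers

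We use the following theorem of Alon and Boppana [2]. For fixed $s\ge3$, every monotone circuit that detects an $s$-clique in a graph on $q$ vertices has size $\Omega((q/\log q)^s)$.

**Proof of Theorem 6.** Fix $d\ge1$ with $1/(d+1)<\varepsilon$. Build the heap of Section 4.2 without the $t$-digits or the bit $c$, taking $X=Y=\{1,\dots,q\}$. It has $n=\Theta(q^{d+1})$ objects.

Designate the `l` pointers of all list objects, including those in the list of roots. Each pointer corresponds to an assignment to $d+1$ consecutive positions of the cyclic word
$$x_0\cdots x_d\,y_1\cdots y_d.$$
Roots use $x_{0..d}$, steps into level $A_i$ use $x_{i..d}\,y_{1..i}$, and steps out of level $B_j$ use $y_{j..d}\,x_{0..j-1}$. These are all $2d+1$ such windows.

Paths within each half of a root are unique. The check therefore fails exactly when a kept root reaches a leaf through both halves. This happens exactly when all $2d+1$ pointers of some word are kept.

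Given a graph on $q$ vertices, keep a pointer if its digits are distinct and pairwise adjacent. Computing these input bits takes $O(q^{d+1})$ AND gates. Any two positions of the cyclic word lie in a common window, so the check fails exactly when the graph has a $(2d+1)$-clique. The circuit therefore has size
$$\Omega\bigl((q/\log q)^{2d+1}\bigr)=\Omega(n^{2-\varepsilon}).\qquad\blacksquare$$
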